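# Exactly Unbiased Low Rank Tensor Denoising and Its Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular vectors that the higher order singular value decomposition (HOSVD) extracts from a noisy tensor are biased, and the known corrections are approximate. We ask whether a low rank tensor can be denoised with no bias at all, and at what cost. We construct an HOSVD-based estimator whose mean equals the signal for every tensor of given multilinear ranks. Above the usual HOSVD threshold, its variance is nearly the smallest possible for all linear forms simultaneously, including those whose Cramér–Rao bound is zero. No eigengap or incoherence is assumed. For weaker $d\times d\times d$ signals, the optimal unbiased risk has phases of order $d$, $d^2$ and $d^3$, and we find the leading constants. For rank one signals of norm $\lambda$, it jumps from $(1+o(1))d^3$ to an explicit multiple of $d$ at $\lambda^2\approx4.367\,d$. For polynomials of low degree, the risk stays at $(1+o(1))d^3$ up to the HOSVD exponent $3/4$.

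## 1 Introduction

Multi-way data in imaging and genomics are often replaced by a low rank approximation computed from the HOSVD (De Lathauwer et al., 2000). When many denoised arrays are later averaged, their random errors shrink but a common bias does not. It is therefore natural to ask how much bias denoising has to introduce.

We consider the model
$$
Y=A+Z\in\mathbb R^{d\times d\times d},\tag{1.1}
$$
where $A$ has fixed multilinear ranks and $Z$ has i.i.d. Gaussian entries. The noise variance is known and normalized to one. Let $\underline\lambda$ be the smallest nonzero singular value of the unfoldings of $A$. The singular subspaces can be estimated when $\underline\lambda\gg d^{1/2}$, and in polynomial time when $\underline\lambda\gg d^{3/4}$ (Zhang and Xia, 2018).

In the latter regime, under eigengap conditions, Xia and Zhou (2019) showed that an empirical singular vector concentrates entry-wise around a shrunken copy of the true one. They estimated the shrinkage from two independent observations, rescaled the empirical projectors, and bounded the sup-norm error of the resulting denoiser. Asymptotically normal estimators of entries were later obtained by Xia, Zhang and Zhou (2022) and Agterberg and Zhang (2024). Ma and Xia (2024) treated linear forms in tensor completion. The last two papers use the Cramér–Rao bound for unbiased estimators as a benchmark, but their estimators are only approximately unbiased.

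Our question is the following. *The raw tensor $Y$ is exactly unbiased and has risk $d^3$. How much of its noise can be removed without creating any bias?*

To describe the answer, first let $A=\lambda\,u\otimes v\otimes w$ with unit vectors $u,v,w$. Our estimator $\widetilde A$ satisfies $\mathbb E\widetilde A=A$ for every $\lambda\ge0$. If $\lambda\gg d^{3/4}$, the variance of its entry $(i,j,k)$ is, up to a factor arbitrarily close to one,
$$
(1+\lambda^2)\prod_{x\in(u_i,v_j,w_k)}\Big(x^2+\frac{1-x^2}{\lambda^2}\Big)-\lambda^2u_i^2v_j^2w_k^2.\tag{1.2}
$$
No unbiased estimator does asymptotically better. This holds even when $u_i=v_j=0$, where the Cramér–Rao bound vanishes. We prove the corresponding statement for all fixed ranks and all linear forms.

Next let $\lambda^2=\beta d$. The minimax risk of unbiased denoisers is asymptotic to
$$
d^3\quad\text{if }\beta<\beta_c\approx4.367,\qquad\qquad \frac{1+m+m^2}{m^4}\,d\quad\text{if }\beta>\beta_c,\tag{1.3}
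$$
where $m=(1+\sqrt{1-4/\beta})/2$. So below $\beta_c$ not even one percent of the noise can be removed, while just above it the risk is about $11.9\,d$. At higher ranks, the constraints of different modes become usable separately, which creates an intermediate phase with risk of order $d^2$.

Lower bounds for unbiased estimators were studied by Jung et al. (2011) for sparse vectors and by Tang and Nehorai (2011) for low rank matrices. Our construction combines three known devices: the cross formula for tensors (Zhang, 2019), Gaussian cloning (see Brennan et al., 2018), and the Monte Carlo idea of expanding a reciprocal in a geometric series of independent estimates. We truncate that series and multiply the remainder by the raw data, which makes the cancellation of bias exact. The variance lower bound follows the method of Bhattacharyya (1946). The constant $\beta_c$ is the known Bayesian recovery threshold, which we take from the formula of Barbier, Macris and Miolane (2017). What is new in (1.3) is the unbiased risk on both sides of it.

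Section 2 introduces notation and pilot estimators. Section 3 states the main results, and Section 4 gives two applications. The proofs are in Section 5, with three lemmas deferred to the Appendix.

## 2 Preliminaries on Tensors and Unbiased Denoisers

### 2.1 Notations

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and entry-wise maximum norms of an array, and $\|\cdot\|_{\rm op}$ for the operator norm. The mode-$j$ unfolding is $\mathcal M_j$. For $S\subseteq[3]=\{1,2,3\}$, the tensor $X\times_SB_j$ is obtained by multiplying mode $j$ of $X$ by $B_j$ for each $j\in S$. We omit the subscript when $S=[3]$. For a triple $\Gamma$ of orthogonal matrices, $\Gamma X=X\times\Gamma_j$.

The ranks $\mathbf r=(r_1,r_2,r_3)$ are fixed, $r=\max_j r_j$, and limits are taken as $d\to\infty$. The letters $c,D$ denote positive constants independent of $d$. Let
$$
\mathcal T_{\mathbf r}=\{A:\operatorname{rank}\mathcal M_j(A)\le r_j\text{ for }j=1,2,3\}.
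$$
For $A\in\mathcal T_{\mathbf r}$, let $\mathcal M_j(A)=U_j\Lambda_jH_j^\top$ be a singular value decomposition with $r_j$ terms in decreasing order, zeros allowed. Let $\lambda_j=\lambda_j(A)$ be the last diagonal entry of $\Lambda_j$, and $\underline\lambda=\min_j\lambda_j$. The core of $A$ is $C=A\times U_j^\top$.

Put $P_j=U_jU_j^\top$ and $P_j^\perp=I-P_j$. Every tensor $X$ is the orthogonal sum of its eight blocks $X_S=X\times_SP_j^\perp\times_{S^c}P_j$.

### 2.2 Unbiasedness, Copies and Pilots

Estimators may be randomized. They are assumed to have a finite second moment under at least one $\mathbb P_A$. By Hölder's inequality their means then exist for every $A$, and may be differentiated under the integral sign.

An *unbiased denoiser* is an estimator $T$ with $\mathbb E_AT=A$ for all $A\in\mathcal T_{\mathbf r}$. The minimax unbiased risk over rotations of $A$ is
$$
\mathcal R(A)=\inf_{T\text{ unbiased}}\ \sup_\Gamma\ \mathbb E_{\Gamma A}\|T-\Gamma A\|^2\le d^3 .
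$$

Any estimator can be made *equivariant*: apply a Haar distributed $\Gamma$ to the input and $\Gamma^{-1}$ to the output. Rotating the signal then rotates the law of the estimator.

Given positive *shares* $s_l$ with sum one and independent standard Gaussian tensors $G_l$, put
$$
Y_l=Y+s_l^{-1/2}G_l-\sum_ks_k^{1/2}G_k .
$$
These *copies* are independent, with mean $A$ and i.i.d. noise of variance $1/s_l$. Shares with a smaller sum are obtained by discarding a copy.

We use two pilot estimators $\widehat A\in\mathcal T_{\mathbf r}$. The *HOSVD pilot* projects each mode of the data onto the top $r_j$ left singular vectors of its unfolding. The *least squares pilot* is a nearest point of $\mathcal T_{\mathbf r}$. The following bounds are standard.

**Lemma 1.** There is $D_0\ge1$, depending only on $\mathbf r$, with the following property. Compute the pilot from a copy of share $s$. Put $\rho=D_0s^{-1/2}d^{3/4}$ for HOSVD and $\rho=D_0s^{-1/2}d^{1/2}$ for least squares. Then for large $d$ and every $A\in\mathcal T_{\mathbf r}$,
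$$
\mathbb P_A(\|\widehat A-A\|>\rho)\le e^{-d}.
$$

## 3 Main Results

### 3.1 Unbiased Projectors for Tensor Denoising

The singular projectors themselves cannot be estimated without bias. Indeed, if $\mathbb E_{\lambda u\otimes v\otimes w}T=uu^\top$ for all $\lambda>0$, then $\mathbb E_0T=uu^\top$ for every $u$ by continuity, which is impossible. We only require random matrices whose means act as the identity on the signal.

**Algorithm 1.** Fix $s\in(0,1/4]$ and a pilot, and let $q=\lceil d^{1/3}\rceil$. Run the following steps in the equivariant form of Section 2.2.

1. Form a pilot copy of share $s$, a main copy $Y^\circ$ of share $1-2s$, and copies $Y^{j,l}$ of shares $s/(3l(l+1))$ for $j\le3$, $l\le q$.
2. Compute the pilot $\widehat A$ and the decompositions $\mathcal M_j(\widehat A)=\widehat U_j\widehat\Lambda_j\widehat H_j^\top$. Put $\widehat P_j=\widehat U_j\widehat U_j^\top$ and $\widehat J=\{j:\lambda_j(\widehat A)\ge2\rho\}$.
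3. For each $j\in\widehat J$, put $g=1/\det\widehat\Lambda_j$ and $B_l=\widehat U_j^\top\mathcal M_j(Y^{j,l})\widehat H_j$. With $\operatorname{adj}$ denoting the adjugate and $\eta_{j,0}=1$, compute
$$
\eta_{j,l}=\eta_{j,l-1}(1-g\det B_l),\qquad K_j=g\sum_{l=1}^q\eta_{j,l-1}\operatorname{adj}B_l,
$$
$$
\widetilde P_j=\widehat P_j+\widehat P_j^\perp\mathcal M_j(Y^\circ)\widehat H_jK_j\widehat U_j^\top+\eta_{j,q}\widehat P_j^\perp .
$$
4. Output $\widetilde A=Y^\circ\times_{\widehat J}\widetilde P_j$.

With the HOSVD pilot, the algorithm runs in polynomial time.

**Theorem 1.** For every $A\in\mathcal T_{\mathbf r}$, the estimator $\widetilde A$ has finite moments of all orders and $\mathbb E_A\widetilde A=A$.

### 3.2 Minimum Variance of Linear Forms and Entry-wise Deviation

Suppose $\underline\lambda>0$. Let $\Xi_0$ be a standard Gaussian $r_1\times r_2\times r_3$ tensor. Let $\Xi_j$ be $P_j^\perp$ times a standard Gaussian $d\times r_j$ matrix, with all four independent. Define
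$$
\mathcal V_A(X)=\operatorname{Var}\big\langle X,\ (C+\Xi_0)\times(U_j+\Xi_j\Lambda_j^{-1})\big\rangle .\tag{3.1}
$$
The terms linear in the $\Xi$'s give the Cramér–Rao bound. For an entry of a rank one tensor, (3.1) equals (1.2).

**Theorem 2.** There is an absolute constant $D$ such that the following holds. Let $A\in\mathcal T_{\mathbf r}$ have $\underline\lambda\ge\sqrt r$. If a real estimator $T$ satisfies $\mathbb E_{A'}T=\langle X,A'\rangle$ for all $A'\in\mathcal T_{\mathbf r}$ near $A$, then
$$
\operatorname{Var}_AT\ge\big(1+D\sqrt r/\underline\lambda\big)^{-2}\,\mathcal V_A(X).
$$

**Theorem 3.** Let $A\in\mathcal T_{\mathbf r}$ satisfy $\underline\lambda/\rho\to\infty$ and $\|A\|\le\exp(d^{1/4})$. Then
$$
\limsup_{d\to\infty}\ \sup_{X\ne0}\ \frac{\operatorname{Var}_A\langle X,\widetilde A\rangle}{\mathcal V_A(X)}\le(1-2s)^{-4}.
$$

Thus, for any $\delta>0$, a small fixed $s$ gives
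$$
\operatorname{Cov}_A(\widetilde A)\preceq(1+\delta)\operatorname{Cov}_A(T)
$$
for large $d$ and every unbiased denoiser $T$, even one designed for this particular $A$. The signal requirement is $\underline\lambda\gg d^{3/4}$ for the HOSVD pilot and $\underline\lambda\gg d^{1/2}$ for least squares.

**Corollary 1.** Assume in addition that $\underline\lambda\ge\sqrt{d\log d}$, and let $\mu_j$ be the largest row norm of $U_j$. Then
$$
\|\widetilde A-A\|_\infty=O_p\big((\mu_1\mu_2+\mu_1\mu_3+\mu_2\mu_3)\sqrt{\log d}\big).
$$

**Remark 1.** For incoherent tensors this is $d^{-1}\log^{1/2}d$. Near the HOSVD threshold, Theorem 3 of Xia and Zhou (2019) gives $d^{-3/4}\log^{3/2}d$. Agterberg and Zhang (2024) have also improved that bound, using orthogonal iteration and allowing more general noise. The point of Corollary 1 is that the rate is compatible with zero bias and does not involve the condition number.

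### 3.3 Phase Transitions of the Unbiased Risk

We now allow some modes to be weak. For $j\in W\subseteq[3]$, let $\Pi_j$ project onto the span of one or more trailing columns of $U_j$. For $\emptyset\ne S\subseteq W$ put
$$
\Delta^S=A\times_S\Pi_j\times_{W\setminus S}(I-\Pi_j).
$$
We call $W$ *weak* if the $\Pi_j$ can be chosen so that
$$
\|\Delta^S\|=o(d^{1/4})\ \text{ for }|S|=1,\qquad\|\Delta^S\|=o(d^{1/2})\ \text{ for }|S|\ge2.\tag{3.2}
$$
This holds whenever $\lambda_j=o(d^{1/4})$ for all $j\in W$, and in particular when those ranks are overspecified. It also holds with $W=[3]$ whenever $\|A\|=o(\sqrt d)$.

**Theorem 4.** Let $A\in\mathcal T_{\mathbf r}$ with $\|A\|\le\exp(d^{1/4})$. Suppose that $W$ is weak and that $\lambda_j\gg\sqrt d$ for $j\notin W$. Then
$$
\mathcal R(A)=(1+o(1))\Big(d^{|W|}\prod_{j\notin W}r_j+d\sum_{j\notin W}r_j\Big).\tag{3.3}
$$
If $\lambda_j/\rho\to\infty$ for $j\notin W$, Algorithm 1 attains (3.3) up to the factor $(1-2s)^{-1}$, without knowing $W$.

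The right side of (3.3) is asymptotic to the dimension of the model in which the rank constraints of the weak modes are dropped altogether. For example, let $\mathbf r=(2,2,1)$ and
$$
A=(a_1\,u_1\otimes v_1+a_2\,u_2\otimes v_2)\otimes w
$$
with orthonormal factors and $a_1\ge a_2$. The risk is asymptotic to $5d$ if $a_2\gg\sqrt d$, to $d^2$ if $a_1\gg\sqrt d\gg a_2$, and to $d^3$ if $a_1\ll\sqrt d$.

For rank one we also resolve the critical scale. For $\beta\ge4$ let $m_\beta=(1+\sqrt{1-4/\beta})/2$, and put
$$
\phi_\beta(m)=\tfrac32\big(\beta m^2-\log(1+\beta m^2)\big)-\beta m^3 .
$$
The function $\beta\mapsto\phi_\beta(m_\beta)$ is negative at $4$ and has derivative $m_\beta^3/2$. Let $\beta_c\approx4.367$ be its zero.

**Theorem 5.** Let $\mathbf r=(1,1,1)$ and $\|A\|^2=\beta d$ with $\beta>0$ fixed. Then
$$
\frac{\mathcal R(A)}{d^3}\to1\quad\text{if }\beta<\beta_c,
$$
and
$$
\frac{\mathcal R(A)}{d}\to\beta(m_\beta^{-3}-1)=\frac{1+m_\beta+m_\beta^2}{m_\beta^4}\quad\text{if }\beta>\beta_c .
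$$

**Remark 2.** The local bound of Theorem 2 does not see this jump. Summed over all entries, it gives about $(3+3/\beta+1/\beta^2)d$ for every $\beta>0$. The estimator used above $\beta_c$ is tuned to $\beta$ and takes exponential time, but it is unbiased at every signal strength. We do not treat $\beta=\beta_c$, or higher rank tensors outside the hypotheses of Theorem 4.

### 3.4 Computational Limits

Let $\mathbf r=(1,1,1)$. Let $\pi$ be the law of $a=u\otimes v\otimes w$ for independent uniform unit vectors. Write $\mathbb E_\pi$ for expectation under (1.1) with $A=\lambda a$ and $a\sim\pi$.

**Theorem 6.** Fix $\varepsilon\in(0,3/4)$, let $\lambda\le d^{3/4-\varepsilon}$, and let $T$ be an unbiased denoiser.

(i) If the entries of $T$ are polynomials in $Y$ of degree at most $\varepsilon\log d$, then $\mathbb E_\pi\|T-A\|^2\ge(1-o(1))d^3$.

(ii) Suppose that $\mathbb E_0\|T\|^2\le Dd^3$ and $\mathbb E_\pi\|T-A\|^2\le(1-\delta)d^3$ for a fixed $\delta>0$. Then a randomized test based on $\|T\|$ distinguishes $A=0$ from $A=\lambda a$, with the two error probabilities summing to at most $1-\delta^2/(16D)+o(1)$.

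The usual hardness conjecture for tensor PCA states that no polynomial time test has a nonvanishing advantage in this range. Under it, no efficient unbiased denoiser with risk $O(d^3)$ at zero removes a fixed fraction of the noise. In contrast, by Theorem 4, Algorithm 1 with the HOSVD pilot has risk $O(d^3)$ at zero and risk $O(d)$ once $\lambda\gg d^{3/4}$.

## 4 Applications

### 4.1 Averaging Denoised Arrays

Suppose that $n$ independent arrays, with possibly different signals $A_i\in\mathcal T_{\mathbf r}$, are denoised separately. By Theorem 1, the average of $\langle X,\widetilde A_i\rangle$ is unbiased for the average of $\langle X,A_i\rangle$. If the conditions of Theorem 3 hold uniformly, its mean squared error is at most
$$
\big((1-2s)^{-4}+o(1)\big)\,n^{-2}\sum_i\mathcal V_{A_i}(X).
$$
There is no restriction on how fast $n$ grows with $d$.

### 4.2 Entries of a Planted Sub-tensor

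In the localization model of Xia and Zhou (2019), $A$ is the indicator of a $K\times K\times K$ block, so $\lambda^2=K^3$. By (1.2) and Theorems 2 and 3, when $K\gg\sqrt d$ the optimal unbiased variance of an entry is asymptotic to
$$
3K^{-2},\qquad K^{-2},\qquad K^{-4},\qquad K^{-6},
$$
according as $0,1,2$ or $3$ of its indices lie outside the support. Algorithm 1 approaches all four values in polynomial time. The Cramér–Rao bound is zero in the last two cases, which cover almost all entries when $K=o(d)$.

## 5 Proofs

Throughout, $\tau=(1-2s)^{-1/2}$ and $Y^\circ=A+\tau Z^\circ$. Conditioning on the pilot includes conditioning on the initial random rotation, which we then suppress.

### 5.1 Proof of Theorem 1

Condition on the pilot and write $J=\widehat J$. We have $g\le1$, and each $\eta_{j,l}$ is a product of at most $q$ independent polynomials of degree at most $r$ in Gaussian variables. Hence, uniformly in the pilot,
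$$
\big(\mathbb E\|\widetilde A\|^p\big)^{1/p}\le(2d+\|A\|)^{D_pq}.\tag{5.1}
$$

For $S\subseteq J$ let $Y^S=Y^\circ\times_S\widehat P_j^\perp\times_{J\setminus S}\widehat P_j$. These tensors are independent. Let $N_j$ be the middle term of $\widetilde P_j$. The columns of $\widehat H_j$ lie in the range of $\bigotimes_{k\ne j}\widehat P_k$, so $N_j$ depends on $Y^\circ$ only through $Y^{\{j\}}$. Since $N_j=N_j\widehat P_j$,
$$
\widetilde A=\sum_{S\subseteq J}\Big(\prod_{j\in S}\eta_{j,q}\Big)\,Y^S\times_{J\setminus S}(\widehat P_j+N_j).\tag{5.2}
$$
In each summand, the factors $Y^S$, $\eta_{j,q}$ for $j\in S$, and $N_j$ for $j\in J\setminus S$ are independent. Therefore $\mathbb E\widetilde A=A\times_J\mathbb E\widetilde P_j$.

Fix $j\in J$ and drop this index. Put $M=\mathcal M_j(A)$ and $B=\widehat U^\top M\widehat H$. The entries of $B_l$ are independent, and minors are multi-affine in them. So $\mathbb E\det B_l=\det B$ and $\mathbb E\operatorname{adj}B_l=\operatorname{adj}B$. With $h=g\sum_{l=0}^{q-1}(1-g\det B)^l$, this gives
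$$
\mathbb EK=h\operatorname{adj}B,\qquad\mathbb E\eta_q=1-h\det B .
$$

Write $M=M_1M_2^\top$, where both factors have $r_j$ columns. Then $\operatorname{adj}B=\operatorname{adj}(M_2^\top\widehat H)\operatorname{adj}(\widehat U^\top M_1)$, and so
$$
M\widehat H(\operatorname{adj}B)\widehat U^\top M=(\det B)M .
$$
It follows that
$$
(\mathbb E\widetilde P)M=\widehat PM+(h\det B)\widehat P^\perp M+(1-h\det B)\widehat P^\perp M=M.
$$
Thus each $\mathbb E\widetilde P_j$ fixes $A$, whatever the pilot. ∎

### 5.2 Proof of Theorem 2

For a tensor $C'$ of the size of the core, define the Hilbertian seminorm
$$
|C'|_S^2=\mathbb E\langle X,\,C'\times_S\Xi_j\Lambda_j^{-1}\times_{S^c}U_j\rangle^2 ,
$$
where the expectation is over $\Xi_1,\Xi_2,\Xi_3$. Expanding (3.1) into uncorrelated terms gives
$$
\mathcal V_A(X)=\sum_{S\subseteq[3]}V_S,\qquad V_S=\mathbf 1_{S\ne\emptyset}|C|_S^2+\mathbb E|\Xi_0|_S^2 .\tag{5.3}
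$$
Note that $\|C\times_j\Lambda_j^{-1}\|^2=r_j$ and $\mathbb E\,\Xi_j\Lambda_j^{-2}\Xi_j^\top=(\operatorname{tr}\Lambda_j^{-2})P_j^\perp$. Hence, using Cauchy–Schwarz for the first bound,
$$
\begin{aligned}
|C|_S^2&\le\|X\|^2\|C\times_S\Lambda_j^{-1}\|^2\le r\underline\lambda^{2-2|S|}\|X\|^2\qquad(S\neq\emptyset),\\
\mathbb E|\Xi_0|_S^2&=\|X_S\|^2\prod_{j\in S}\operatorname{tr}\Lambda_j^{-2}.
\end{aligned}\tag{5.4}
$$

Let $\theta_i$ range over the linear space that supports $\Xi_i$. Define linear maps $\Phi_I$ by the expansion
$$
(C+\theta_0)\times(U_j+\theta_j\Lambda_j^{-1})=A+\sum_{\emptyset\ne I\subseteq\{0,1,2,3\}}\Phi_I\Big(\bigotimes_{i\in I}\theta_i\Big).\tag{5.5}
$$
Then $\mathcal V_A(X)=\sum_I\|\Phi_I^*X\|^2$. The four maps $\Phi_{\{i\}}$ are isometries into distinct blocks. By (5.4), $\|\Phi_I\|_{\rm op}\le\sqrt r/\underline\lambda\le1$ for $|I|\ge2$.

We may replace $T$ by $\mathbb E[T\mid Y]$ and assume that $v=\operatorname{Var}_AT$ is finite. Its Hermite expansion provides symmetric tensors $T_n$ such that
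$$
\mathbb E_{A+\Delta}T=\mathbb E_AT+\sum_{n\ge1}\frac{\langle T_n,\Delta^{\otimes n}\rangle}{n!},\qquad v=\sum_{n\ge1}\frac{\|T_n\|^2}{n!}.
$$
The tensor (5.5) lies in $\mathcal T_{\mathbf r}$. Insert it into the unbiasedness identity and compare the terms that are multilinear in $(\theta_i)_{i\in I}$. This gives
$$
\Phi_I^*X=\sum_{\mathcal P}\Big(\bigotimes_{I'\in\mathcal P}\Phi_{I'}\Big)^*T_{|\mathcal P|},
$$
where $\mathcal P$ runs over the set partitions of $I$.

Let $t_I$ be the term of the partition into singletons. The symmetry of $T_n$ and the orthogonality of the four ranges give $n!\sum_{|I|=n}\|t_I\|^2\le\|T_n\|^2$. So $\sum_I\|t_I\|^2\le v$. Every other partition has at most three parts, one of size at least two, so its term has norm at most $\sqrt{6v}\,\sqrt r/\underline\lambda$. The number of terms is an absolute constant. Therefore
$$
\mathcal V_A(X)^{1/2}\le(1+D\sqrt r/\underline\lambda)\sqrt v.\qquad∎
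$$

### 5.3 Proofs of Theorem 3 and Corollary 1

Call the pilot *good* if $\|\widehat A-A\|\le\rho$. In Lemma 2 and its applications, $O(\cdot)$ and $o(\cdot)$ for random quantities refer to every fixed $L^p$ norm given the pilot, uniformly over good pilots.

**Lemma 2.** Suppose that $\|A\|\le\exp(d^{1/4})$, that $\lambda_j/\rho\to\infty$ for $j\in J$, and that $\lambda_j<\rho$ for $j\notin J$. For large $d$, bad pilots contribute at most $e^{-d/2}$ to $\mathbb E\|\widetilde A-A\|^2$. Given a good pilot, $\widetilde A=\bar A+O(e^{-q/2})$, where
$$
\bar A=\big(A\times_JU_j^\top+\tau Z_0\times_JR_j^{-1}\big)\times_J(U_j+\Theta_j\Lambda_j^{-1}).\tag{5.6}
$$
Here $Z_0$ is standard Gaussian and independent of the $\Theta_j$. The matrix $R_j$ is determined by the pilot and is within $o(1)$ of an orthogonal matrix. Moreover,
$$
U_j^\top\Theta_j=o(1),\qquad\Theta_j^\top\Theta_j=\tau^2d\,(I+o(1)).\tag{5.7}
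$$

*Proof.* By (5.1) and Lemma 1, bad pilots contribute at most $\exp(-d+Dd^{7/12})$. For a good pilot, Weyl's inequality gives $\widehat J=J$.

Fix $j\in J$, use the notation of Section 5.1, and put $\epsilon=\rho/\lambda_j$. Comparing $M$ with $\mathcal M_j(\widehat A)$ shows that
$$
\widehat P^\perp M,\qquad M(I-\widehat H\widehat H^\top),\qquad B-\widehat\Lambda
$$
all have norm at most $\rho$. Hence $\|\widehat P^\perp U\|\le\epsilon$. Also, $R=\widehat U^\top U$ and $Q=H^\top\widehat H$ have singular values in $[\sqrt{1-\epsilon^2},1]$, and $B=R\Lambda Q$.

By the choice of shares, $B_l-B=O(l)$. Since $q\le\rho$, we get $\widehat\Lambda^{-1}B_l=I+O(\epsilon)$ uniformly in $l$. Therefore
$$
1-g\det B_l=O(\epsilon),\qquad g\operatorname{adj}B_l=\operatorname{adj}(\widehat\Lambda^{-1}B_l)\widehat\Lambda^{-1}=O(1/\lambda_j).
$$
By independence, $\|\eta_l\|_{L^p}\le e^{-l}$ for large $d$, and so $K=O(1)$. The terms with $S\ne\emptyset$ in (5.2) are thus $O(e^{-q}(d+\|A\|)^D)=O(e^{-q/2})$. Since $g\eta_{l-1}\det B_l=\eta_{l-1}-\eta_l$, we also have
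$$
KB=(1-\eta_q)I+g\sum_{l=1}^q\eta_{l-1}(\operatorname{adj}B_l)(B-B_l)=I+O(1/\lambda_j).\tag{5.8}
$$

The term $S=\emptyset$ equals $(Y^\circ\times_J\widehat U_j^\top)\times_J\widetilde U_j$, where
$$
\widetilde U=\widehat U+\widehat P^\perp(M\widehat H+\tau G)K
$$
and $G=\mathcal M_j(Z^\circ)\widehat H$ is standard Gaussian. This is (5.6), with $Z_0=Z^\circ\times_J\widehat U_j^\top$ and $\Theta=(\widetilde UR-U)\Lambda$. The independence follows from that of the tensors $Y^S$.

Using $U\Lambda=M\widehat HQ^{-1}$ and $R\Lambda=BQ^{-1}$, we obtain
$$
\Theta=\big[\widehat P^\perp M\widehat H(KB-I)+\tau\widehat P^\perp G\,KB\big]Q^{-1}.
$$
The first term in brackets is $O(\epsilon)$ by (5.8). Finally, $U^\top\widehat P^\perp G=O(\epsilon)$ and $G^\top\widehat P^\perp G=d(I+o(1))$. This proves (5.7). ∎

*Proof of Theorem 3.* By (5.4), $\mathcal V_A(X)\ge\exp(-6d^{1/4})\|X\|^2$. So bad pilots and the remainder in Lemma 2 are negligible, uniformly in $X$.

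Here $J=[3]$, and $Z_0$ has bounded size. By (5.7) and $\|C\times_j\Lambda_j^{-1}\|^2=r_j$, the blocks of $\bar A$ are
$$
\bar A_S=C^{(S)}\times_SP_j^\perp\Theta_j\Lambda_j^{-1}\times_{S^c}U_j,\qquad C^{(S)}=C+\tau Z_0'+o(1),\tag{5.9}
$$
where $Z_0'$ is a standard Gaussian tensor obtained by rotating $Z_0$.

Let $\Gamma_j$ fix the columns of $U_j$ and be Haar distributed on their orthogonal complement, independently of everything else. By equivariance, $\Gamma(\widetilde A-A)$ has the law of $\widetilde A-A$. We may therefore bound $\mathbb E\langle X,\Gamma(\bar A-A)\rangle^2$.

Average over $\Gamma$ first. Distinct blocks are uncorrelated, since $\Gamma_j$ has mean zero on the complement. The matrices $\Gamma_jP_j^\perp\Theta_j$ are independent and centered, with covariances
$$
P_j^\perp\otimes\frac{\Theta_j^\top P_j^\perp\Theta_j}{d-r_j}\preceq\kappa_j\operatorname{Cov}(\Xi_j),\qquad\kappa_j=\frac{\|\Theta_j\|_{\rm op}^2}{d-r_j}=\tau^2+o(1).
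$$
By multilinearity, a block $S\ne\emptyset$ contributes at most $\mathbb E\big[|C^{(S)}|_S^2\prod_{j\in S}\kappa_j\big]$.

Every Hilbertian seminorm satisfies $|C'|_S^2\le\|C'\|^2\,\mathbb E|\Xi_0|_S^2$. Hence, uniformly in $X$,
$$
|C^{(S)}|_S=|C+\tau Z_0'|_S+o(V_S^{1/2}),\qquad|C+\tau Z_0'|_S=O(V_S^{1/2}).
$$
Since $\mathbb E|C+\tau Z_0'|_S^2\le\tau^2V_S$, the block contributes at most $(\tau^{2|S|+2}+o(1))V_S$. The same argument applies to $S=\emptyset$ after subtracting $C$. Summing with (5.3) gives $(\tau^8+o(1))\mathcal V_A(X)$. ∎

*Proof of Corollary 1.* It suffices to bound $\Gamma(\bar A-A)$. Each column of $\Gamma_jP_j^\perp\Theta_j$ is uniform on a sphere of radius $O_p(\sqrt d)$ in dimension $d-r_j$. So the largest row norm of this matrix is $O_p(\sqrt{\log d})$. By (5.9), a block $S\ne\emptyset$ has sup-norm
$$
O_p\Big(\underline\lambda^{1-|S|}(\log d)^{|S|/2}\prod_{j\notin S}\mu_j\Big).
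$$
The block $S=\emptyset$ has sup-norm $O_p(\mu_1\mu_2\mu_3)$. Now use $\sqrt{\log d}/\underline\lambda\le d^{-1/2}\le\mu_j$. ∎

### 5.4 Proof of Theorem 4

The lower bound transfers a Cramér–Rao inequality from a singular point of $\mathcal T_{\mathbf r}$ to a nearby mixture. The control of negative moments uses a convexity argument of Talagrand (2003).

**Lemma 3.** Let $A_0\in\mathcal T_{\mathbf r}$. Let $E$ be a space of dimension $n\to\infty$ spanned by tensors $X$ with $A_0+\mathbb RX\subset\mathcal T_{\mathbf r}$. Let $\Delta$ be a bounded random tensor with $A_0+\Delta\in\mathcal T_{\mathbf r}$, and put
$$
L(z)=\mathbb E\exp\big(\langle\Delta,z\rangle-\|\Delta\|^2/2\big).
$$
Suppose that $L(Z)\to1$ and $\|\nabla\log L(Z)\|\to0$ in probability for a standard Gaussian $Z$. Then, uniformly over unbiased denoisers, the risk at $A_0+\Delta$ averaged over $\Delta$ is at least $(1-o(1))n-\mathbb E\|\Delta\|^2$.

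*Proof.* The set $\Omega=\{L\ge1/2,\ \|\nabla\log L\|\le1\}$ eventually has Gaussian measure at least $1/2$. Since $\log L$ is convex,
$$
\log L(z)\ge-\log2-\operatorname{dist}(z,\Omega).
$$
Gaussian concentration gives $\mathbb P(\operatorname{dist}(Z,\Omega)>x)\le e^{-x^2/2}$. So $\mathbb EL^{-4}$ is bounded, and $\mathbb EL^{-2}\to1$.

Differentiating the unbiasedness identity along the given lines yields $\mathbb E_{A_0}[(T-A_0)\langle Z,X\rangle]=X$. By linearity this holds for all $X\in E$. With $P_E$ the projector onto $E$, taking the trace gives
$$
\mathbb E_{A_0}\langle T-A_0,P_EZ\rangle=n.\tag{5.10}
$$
By Cauchy–Schwarz,
$$
n^2\le\mathbb E_{A_0}\big[L\|T-A_0\|^2\big]\ \mathbb E\big[\|P_EZ\|^2/L\big].
$$
The second factor is at most $\big((n^2+2n)\mathbb EL^{-2}\big)^{1/2}=(1+o(1))n$. By unbiasedness, the first factor is the averaged risk plus $\mathbb E\|\Delta\|^2$. ∎

*Lower bound.* Put $J=W^c$, $A_0=A\times_W(I-\Pi_j)$ and $\Delta=A-A_0=\sum_S\Delta^S$. Then $\|\Delta\|^2=o(d)$.

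For $j\in W$, let $\Gamma_j$ fix the range of $P_j-\Pi_j$ and be Haar distributed on its complement. Put $\Gamma_j=I$ for $j\in J$. Then $\Gamma A=A_0+\Gamma\Delta$. For an independent copy $\Gamma'$, let
$$
\Omega_j=\Pi_j\Gamma_j^\top\Gamma_j'\Pi_j,\qquad\Sigma=d\sum_{j\in W}\|\Omega_j\|^2 .
$$
Terms with different $S$ remain orthogonal after rotation. So (3.2) gives
$$
|\langle\Gamma\Delta,\Gamma'\Delta\rangle|\le\sum_S\|\Delta^S\|^2\prod_{j\in S}\|\Omega_j\|_{\rm op}\le\delta_d(1+\Sigma)
$$
for a deterministic sequence $\delta_d\to0$.

A coordinate $\omega$ of a uniform unit vector in $\mathbb R^k$ satisfies
$$
\mathbb E\omega^{2l}\le(2l-1)!!\,k^{-l},\qquad\text{hence}\qquad\mathbb Ee^{k\omega^2/4}\le\sqrt2.\tag{5.11}
$$
The quantity $\Sigma/d$ is a sum of at most $3r^2$ such squares, with $k\ge d-r$. By Hölder's inequality, $\mathbb Ee^{c\Sigma}\le D$. Therefore the function $L$ associated with $\Gamma\Delta$ satisfies
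$$
\mathbb EL^2=\mathbb Ee^{\langle\Gamma\Delta,\Gamma'\Delta\rangle}\to1,\qquad\mathbb E\|\nabla L\|^2=\mathbb E\big[\langle\Gamma\Delta,\Gamma'\Delta\rangle e^{\langle\Gamma\Delta,\Gamma'\Delta\rangle}\big]\to0 .
$$
As $\mathbb EL=1$, Lemma 3 applies. We use two families of lines through $A_0$.

- For $j\in W$, the mode-$j$ rank of $A_0$ is less than $r_j$. We may thus move along any $x_1\otimes x_2\otimes x_3$ with $x_j\in\operatorname{range}U_j$ for $j\in J$. These directions span a space of dimension $d^{|W|}\prod_{j\in J}r_j$.
- For $j\in J$, we may move along $A_0\times_j\theta U_j^\top$ whenever $U_j^\top\theta=0$. Since $\|\Delta\|<\lambda_j$, the mode-$j$ rank of $A_0$ is $r_j$. So these directions span a space of dimension $r_j(d-r_j)$.

All these spaces are mutually orthogonal, and the lower bound in (3.3) follows.

*Upper bound.* For $j\in W$ we have $\lambda_j\le\|\Delta\|<\rho$, so Lemma 2 applies. The part of (5.6) containing $Z_0$ is centered given the $\Theta_j$. The matrices multiplying $Z_0$ have operator norm $1+o(1)$. This part therefore contributes at most $(\tau^2+o(1))d^{|W|}\prod_{j\in J}r_j$ to the risk.

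Expand the remaining part in the $\Theta_j$. The constant term is $A$. The term linear in $\Theta_j$ has mode-$j$ unfolding $\Theta_jH_j^\top$, so its squared norm is $(\tau^2+o(1))r_jd$. By (5.7), these terms lie in orthogonal subspaces up to errors $o(1)$. Terms of higher order have norm $o(\sqrt d)$, because each further factor $\Theta_k\Lambda_k^{-1}$ has norm $o(1)$.

This proves the claim about Algorithm 1. Taking the least squares pilot and letting $s\downarrow0$ gives (3.3). ∎

### 5.5 Proof of Theorem 5

Let $\mathbb P_\beta$ be the joint law of $a\sim\pi$ and $Y=\sqrt{\beta d}\,a+Z$. Put $\lambda=\sqrt{\beta d}$. The next two lemmas are proved in the Appendix.

**Lemma 4.** The quantity $\mathbb E_\beta\|\mathbb E[a\mid Y]\|^2$ tends to $0$ if $\beta<\beta_c$, and to $m_\beta^3$ if $\beta>\beta_c$.

**Lemma 5.** Let $0<\beta<\beta'$ and $x'<x$. Suppose that, along a sequence of dimensions, an estimator $F$ with $\|F\|=1$ satisfies
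$$
\mathbb P_\beta(|\langle F,a\rangle|\ge x)\ge e^{-o(d)}.
$$
Then along that sequence there is an estimator $F^*$ with $\|F^*\|=1$, of rank one if $F$ is, such that
$$
\mathbb P_{\beta'}(\langle F^*,a\rangle\ge x')\ge1-e^{-cd}.
$$

**The case $\beta<\beta_c$.** Let $a'$ be a sample from the posterior, and put $\omega=\langle a,a'\rangle$. For every fixed $x>0$ there is $c>0$ such that, for large $d$,
$$
\mathbb P_\beta(|\omega|\ge x)\le e^{-cd}.\tag{5.12}
$$
Otherwise Lemma 5 would give, along a subsequence and at some $\beta'\in(\beta,\beta_c)$, an estimator with $\mathbb E\langle F^*,a\rangle\ge x/2-o(1)$. This contradicts Lemma 4.

Let $L$ be the density of the law of $Y$ with respect to pure noise. Then $\mathbb P_\beta(L\le t)\le t$. On $\{L>t\}$, bound the normalizing factor $1/L$ of the posterior by $1/t$ and integrate out $Y$. For any set $I$ this yields
$$
\mathbb P_\beta(\omega\in I)\le t+t^{-1}\,\mathbb E_{\pi\otimes\pi}\big[e^{\beta d\omega};\ \omega\in I\big].\tag{5.13}
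$$

Under $\pi\otimes\pi$, $\omega=\omega_1\omega_2\omega_3$ is a product of three independent spherical coordinates. Put $\Sigma=d\sum_j\omega_j^2$, so that $\Sigma\ge3d|\omega|^{2/3}$. Take $I=\{d^{-5/4}\le|\omega|\le x\}$, where $\beta x^{1/3}\le3/8$. On $I$ we have $\beta d|\omega|\le\Sigma/8$ and $\Sigma\ge3d^{1/6}$. By (5.11), the expectation in (5.13) is at most $2^{3/2}\exp(-3d^{1/6}/8)$.

Optimizing over $t$ and using (5.12), we obtain $\mathbb E_\beta|\omega|=O(d^{-5/4})$. Since $\nabla\log L=\lambda\,\mathbb E[a\mid Y]$,
$$
\mathbb E_\beta\|\nabla\log L\|^2=\beta d\,\mathbb E_\beta\omega\to0 .
$$
By the Gaussian logarithmic Sobolev inequality, $\mathbb E_\beta\log L\le\frac12\mathbb E_\beta\|\nabla\log L\|^2\to0$. By Pinsker's inequality, the total variation distance between $Y$ and pure noise tends to zero. So $L\to1$ and $\|\nabla\log L\|\to0$ in probability under pure noise.

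Lemma 3, with $A_0=0$ and $E$ the whole space, now gives $\mathcal R(A)\ge(1-o(1))d^3$. The estimator $Y$ attains this.

**The case $\beta>\beta_c$: lower bound.** For an unbiased denoiser,
$$
\lambda=\mathbb E_\beta\langle T,a\rangle=\mathbb E_\beta\langle T,\mathbb E[a\mid Y]\rangle .
$$
By Cauchy–Schwarz and Lemma 4, $\mathbb E_\beta\|T\|^2\ge\lambda^2(m_\beta^{-3}-o(1))$. The averaged risk equals $\mathbb E_\beta\|T\|^2-\lambda^2$.

**The case $\beta>\beta_c$: upper bound.** We use an exact form of the alignment of bias found by Xia and Zhou (2019): the mean of an equivariant statistic is parallel to a rank one signal.

*Construction.* Fix $\beta_c<\beta_0<\beta_1<\beta$ and $0<x<x_0<m_{\beta_0}^{3/2}$. Under $\mathbb P_{\beta_0}$, the normalized posterior mean has mean squared overlap with $a$ at least $m_{\beta_0}^3-o(1)$, by Jensen's inequality and Lemma 4. So its overlap exceeds $x_0$ in absolute value with probability bounded below. Likewise, a posterior sample has mean overlap $m_{\beta_0}^3+o(1)$.

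Apply Lemma 5 to both estimators, using one rescaled copy of share $\beta_1/\beta$. We obtain a unit tensor $F$ and a unit rank one tensor $F'=\hat u_1\otimes\hat u_2\otimes\hat u_3$. Make the pair equivariant by a common random rotation. For every unit rank one $a$, under $A=\lambda a$ the event
$$
\mathcal G=\{\langle F,a\rangle\ge x,\ \langle F',a\rangle\ge c\}
$$
then has probability at least $1-2e^{-cd}$.

For an arbitrary $A\in\mathcal T_{(1,1,1)}$ define
$$
b=\langle F,A\rangle\langle F',A\rangle^4,\qquad p=\prod_{j=1}^3\big\|A\times_{[3]\setminus\{j\}}\hat u_k^\top\big\|^2=\|A\|^2\langle F',A\rangle^4 .
$$
Put $n=\lceil\log^2d\rceil$. From the remaining share, form the following statistics, all on separate copies.

- For $l\le n$, let $\hat b_l$ be obtained from $b$ by replacing the five occurrences of $A$ with copies of equal shares of order $1/n$.
- Let $\hat p$ be obtained from the product defining $p$ by replacing each squared norm with the inner product of the corresponding contractions of two copies of constant share.
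- Let $Y'$ be one more copy of constant share.

Given $(F,F')$, these are independent, with means $b$, $p$ and $A$. With the fixed number $g=\lambda^{-5}$, put
$$
\eta_l=\prod_{i=1}^l(1-g\hat b_i),\qquad K=g\sum_{l=0}^{n-1}\eta_l,\qquad T=\hat p\,K\,F+\eta_nY'.
$$

*Unbiasedness.* Given $(F,F')$, we have $\mathbb EK=h(b)$ and $\mathbb E\eta_n=1-bh(b)$ for a polynomial $h$. Hence
$$
\mathbb E_AT-A=\mathbb E_A\Big[h(b)\langle F',A\rangle^4\big(\|A\|^2F-\langle F,A\rangle A\big)\Big].
$$
This vanishes for $A=0$. For $A\ne0$ it is orthogonal to $A$. By equivariance, it is also fixed by every $\Gamma$ that fixes the three factors of $A$. Only multiples of $A$ are fixed by all such $\Gamma$. So $\mathbb E_AT=A$ at every signal strength.

*Risk.* Let $A=\lambda a$ and condition on $(F,F')$. Then $g\hat b_l$ has mean $y=gb\in[-1,1]$ and variance $v=O(n/d)$. Consequently
$$
\|\eta_l\|_{L^2}\le(1-y+\sqrt v)^l .
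$$
On $\mathcal G$, $y$ is bounded below by a positive constant. There
$$
\|K\|_{L^2}\le\frac g{y-\sqrt v}=\frac{1+o(1)}b,\qquad\mathbb E\|\eta_nY'\|^2=O(d^3e^{-cn})=o(1).
$$
Also on $\mathcal G$, each of the three independent factors of $\hat p$ has mean of order $d$ and variance $O(d)$. So $\|\hat p\|_{L^2}=(1+o(1))p$. Since $p/b=\lambda/\langle F,a\rangle\le\lambda/x$, the conditional second moment of $T$ on $\mathcal G$ is at most $(1+o(1))\lambda^2/x^2$.

Off $\mathcal G$ the conditional second moment is at most $d^D9^n$, and $d^D9^ne^{-cd}\to0$. Therefore
$$
\limsup\mathcal R(A)/d\le\beta(x^{-2}-1).
$$
Let $x\uparrow m_{\beta_0}^{3/2}$ and then $\beta_0\uparrow\beta$. The second form of the limit follows from $\beta m_\beta(1-m_\beta)=1$. ∎

### 5.6 Proof of Theorem 6

By (5.10), $\mathbb E_0\langle T,Y\rangle=d^3$. In particular, $\mathbb E_0\|T\|^2\ge d^3$. By unbiasedness, $\mathbb E_\pi\|T-A\|^2=\mathbb E_\pi\|T\|^2-\lambda^2$.

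(i) Let $k\le\varepsilon\log d$ be the degree. Let $L^{\le2k}$ be the projection of the likelihood ratio onto polynomials of degree at most $2k$. The Hermite expansion of the likelihood ratio (Kunisky et al., 2019) and (5.11) give
$$
\|L^{\le2k}-1\|_{L^2}^2=\sum_{l=1}^{k}\frac{\lambda^{4l}\,\mathbb E_{\pi\otimes\pi}\langle a,a'\rangle^{2l}}{(2l)!}\le\sum_{l=1}^k\Big(\frac{2k\lambda^4}{d^3}\Big)^l=O(d^{-4\varepsilon}\log d).
$$
By hypercontractivity, $(\mathbb E_0\|T\|^4)^{1/2}\le3^k\mathbb E_0\|T\|^2$. Since $\log3<2$,
$$
\mathbb E_\pi\|T\|^2=\mathbb E_0\big[L^{\le2k}\|T\|^2\big]\ge\big(1-3^k\|L^{\le2k}-1\|_{L^2}\big)\mathbb E_0\|T\|^2\ge(1-o(1))d^3 .
$$

(ii) Put $\xi=\|T\|/d^{3/2}$. Under pure noise, $\|Y\|/d^{3/2}\to1$ in $L^2$ and $\mathbb E_0\xi^2\le D$. So $\mathbb E_0\langle T,Y\rangle=d^3$ implies $\mathbb E_0\xi\ge1-o(1)$. On the other hand, $\mathbb E_\pi\xi\le1-\delta/2+o(1)$.

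Let $t=4D/\delta$, so that $\mathbb E_0(\xi-t)_+\le\delta/4$. Declare $A=0$ with probability $\min(\xi/t,1)$. The probabilities of this decision under the two hypotheses differ by at least $\delta/(4t)-o(1)=\delta^2/(16D)-o(1)$. ∎

## References

Agterberg, J. and Zhang, A. R. (2024). Statistical inference for low-rank tensors: heteroskedasticity, subgaussianity, and applications. arXiv:2410.06381.

Barbier, J., Macris, N. and Miolane, L. (2017). The layered structure of tensor estimation and its mutual information. *Allerton Conference*; arXiv:1709.10368.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

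De Lathauwer, L., De Moor, B. and Vandewalle, J. (2000). A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.* 21.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

Jung, A., Ben-Haim, Z., Hlawatsch, F. and Eldar, Y. C. (2011). Unbiased estimation of a sparse vector in white Gaussian noise. *IEEE Trans. Inform. Theory* 57.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Ma, W. and Xia, D. (2024). Statistical inference in tensor completion: optimal uncertainty quantification and statistical-to-computational gaps. arXiv:2410.11225.

Talagrand, M. (2003). *Spin Glasses: A Challenge for Mathematicians*. Springer.

Tang, G. and Nehorai, A. (2011). Lower bounds on the mean-squared error of low-rank matrix reconstruction. *IEEE Trans. Signal Process.* 59.

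Xia, D., Zhang, A. R. and Zhou, Y. (2022). Inference for low-rank tensors: no need to debias. *Ann. Statist.* 50.

Xia, D. and Zhou, F. (2019). The sup-norm perturbation of HOSVD and low rank tensor denoising. *J. Mach. Learn. Res.* 20; arXiv:1707.01207.

Zhang, A. (2019). Cross: efficient low-rank tensor completion. *Ann. Statist.* 47.

Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory* 64.

## Appendix A. Proof of Lemma 1

By scaling we may take $s=1$. Each of the finitely many events below fails with probability $O(e^{-2d})$.

A net argument gives $\langle Z,u\otimes v\otimes w\rangle\le D\sqrt d$ for all unit vectors $u,v,w$. A tensor $X\in\mathcal T_{2\mathbf r}$ is a sum of at most $8r^3$ orthogonal rank one tensors. Hence
$$
\langle Z,X\rangle\le D\sqrt d\,\|X\|\qquad\text{for all }X\in\mathcal T_{2\mathbf r}.\tag{A.1}
$$
The least squares pilot satisfies $\|\widehat A-A\|^2\le2\langle Z,\widehat A-A\rangle$, so (A.1) proves its bound.

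For HOSVD, with projectors $\widehat P_j$,
$$
\|\widehat A-A\|\le\|Z\times\widehat P_j\|+\sum_j\|\widehat P_j^\perp\mathcal M_j(A)\| .
$$
The first term is $O(\sqrt d)$ by (A.1). Put $M=\mathcal M_j(A)$ and $G=\mathcal M_j(Z)$. By the standard bounds for Gaussian matrices, all singular values of $G$ lie in $[d-3\sqrt d,d+3\sqrt d]$, and $\|GH_j\|_{\rm op}\le D\sqrt d$.

Let $x$ be a unit vector with $\widehat P_jx=0$. Then $\|x^\top(M+G)\|$ is at most the $(r_j+1)$-th singular value of $M+G$, hence at most $\|G\|_{\rm op}$. Expanding the square, $y=\|x^\top M\|$ satisfies
$$
y^2-2D\sqrt d\,y\le12d^{3/2}.
$$
So $y=O(d^{3/4})$. Since $M$ has rank at most $r$, it follows that $\|\widehat P_j^\perp M\|=O(d^{3/4})$. ∎

## Appendix B. Proof of Lemma 4

For a random array $V$, let $\mathcal K(V)$ be the Kullback–Leibler divergence of $V+Z$ from $Z$. Let $\xi$ be a bounded centered random variable with variance in $(0,1]$, and put $\psi(x)=\mathcal K(\sqrt x\,\xi)$. Let $x_1,x_2,x_3\in\mathbb R^d$ have i.i.d. coordinates distributed as $\xi$. Theorem 2.3 of Barbier, Macris and Miolane (2017) states that
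$$
\frac1d\,\mathcal K\Big(\frac{\sqrt\beta}d\,x_1\otimes x_2\otimes x_3\Big)\to\sup\Big\{\sum_{j<k}\psi(\beta m_jm_k)-\beta m_1m_2m_3\Big\}.
$$
The supremum is over the nonnegative solutions of $m_i=2\psi'(\beta m_jm_k)$, $\{i,j,k\}=[3]$.

The function $2\psi'$ is nondecreasing, at most one, and zero at zero. If $m_1>m_2$, the equations would give $m_1\le m_2$. So every solution has $m_1=m_2=m_3$. The solutions are then exactly the critical points of $3\psi(\beta m^2)-\beta m^3$, and the limit is the maximum of this function on $[0,1]$.

To pass to the prior $\pi$, let $V_t=(1-t)V_0+tV_1$ for coupled arrays $V_0,V_1$. The derivative of $\mathcal K(V_t)$ is $\mathbb E\langle V_1-V_0,\mathbb E[V_t\mid V_t+Z]\rangle$. Hence
$$
|\mathcal K(V_1)-\mathcal K(V_0)|\le(\|V_0\|_{L^2}+\|V_1\|_{L^2})\|V_1-V_0\|_{L^2}.\tag{B.1}
$$
Obtain $x_j$ by truncating the coordinates of a standard Gaussian vector, and obtain the $j$-th factor of $a$ by normalizing the same vector. The two signal tensors are then at $L^2$ distance at most $(\delta+o(1))\sqrt d$, where $\delta\to0$ as the truncation level grows. By (B.1), $\psi$ also converges locally uniformly to $\frac12(x-\log(1+x))$. Therefore
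$$
d^{-1}\mathcal K(\sqrt{\beta d}\,a)\to\max_{0\le m\le1}\phi_\beta(m).
$$

The only possible local maximizers of $\phi_\beta$ are $0$ and $m_\beta$. So the limit is $0$ for $\beta\le\beta_c$ and $\phi_\beta(m_\beta)$ for $\beta\ge\beta_c$. By the I-MMSE identity (Guo et al., 2005), the left side is convex in $\beta$, with derivative $\frac12\mathbb E_\beta\|\mathbb E[a\mid Y]\|^2$. Derivatives of convergent convex functions converge wherever the limit is differentiable. ∎

## Appendix C. Proof of Lemma 5

Multiply $F$ by a random sign and make it equivariant. Then, for each fixed $a$, the event $\langle F,a\rangle\ge x$ has probability at least $e^{-o(d)}$. Let $f(z)$ be its conditional probability when the noise equals $z$.

Split the data at level $\beta'$ into independent observations $Y_i=\sqrt{\beta_id}\,a+Z_i$, $i=1,2$, where $\beta<\beta_1<\beta'$ and $\beta_2=\beta'-\beta_1$. Put $t=\sqrt{\beta/\beta_1}$. For a fresh standard Gaussian tensor $G$, the tensor $tY_1+\sqrt{1-t^2}\,G$ is an observation at level $\beta$. Given $Z_1$, the estimator $F$ succeeds on it with probability
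$$
h(Z_1)=\mathbb E_Gf\big(tZ_1+\sqrt{1-t^2}\,G\big).
$$

The reverse hypercontractive inequality of Borell (1982) implies that, for $[0,1]$-valued functions $f$ and $f_1$,
$$
\mathbb E\big[f_1(Z_1)\,f\big(tZ_1+\sqrt{1-t^2}\,G\big)\big]\ge(\mathbb Ef_1\,\mathbb Ef)^{1/(1-t)} .
$$
Fix $\gamma>0$ and take $f_1=\mathbf 1\{h\le e^{-\gamma d}\}$. The left side is at most $e^{-\gamma d}$, so
$$
\mathbb P\big(h(Z_1)\le e^{-\gamma d}\big)\le e^{-(1-t)\gamma d+o(d)}.
$$

Run $F$ with $\lceil e^{2\gamma d}\rceil$ independent choices of $G$, obtaining candidates $F_i$. With probability at least $1-e^{-cd}$, one of them has overlap at least $x$. The candidates are independent of $Z_2$. By a union bound, $\max_i|\langle F_i,Z_2\rangle|\le\sqrt{6\gamma d}$ with probability at least $1-4e^{-\gamma d}$.

Let $F^*$ be the candidate maximizing $\langle F_i,Y_2\rangle$. On these two events,
$$
\langle F^*,a\rangle\ge x-2\sqrt{6\gamma/\beta_2},
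$$
which is at least $x'$ for small $\gamma$. ∎
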